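# Bounding Causal Effects without Valid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the covariance matrix confines a direct effect in a recursive linear model to a bounded set, even if the effect is not identified. We assume a causal diagram whose hidden causes are mutually independent, with no restriction on their strength. When each hidden cause has at most two children, we give a necessary and sufficient condition for an effect to be bounded for almost all parameter values. The condition compares ranks over a family of subgraphs, and deciding it is coNP-hard. For hidden causes with any number of children, we give a necessary and sufficient graphical condition, testable in polynomial time, provided that the coefficients of the other equations are known or identified. This second condition extends instrumental sets to instruments that are confounded with the outcome.

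## 1 Introduction

This paper studies what non-experimental data reveal about a linear causal effect when no valid instrument is available. The assumptions are given by an acyclic diagram, whose arrows stand for possible direct effects and whose unobserved common causes are independent of one another. We want to decide, from the diagram, whether the covariances of the observed variables place finite bounds on a given effect.

Most work on such models concerns point identification. Brito and Pearl [6] introduced instrumental sets in order to treat models with few conditional independences. Their method was followed by the half-trek criterion [13], auxiliary variables [8] and instrumental cutsets [18]. There are also algebraic decision procedures [10, 15], and criteria that exploit a small number of latent factors [2]. These methods aim to determine a coefficient exactly, and give no bound when that is impossible.

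Bounds have been obtained in other ways. For discrete variables they follow from linear programming [1, 3]. In linear models they usually require assumptions on the sign or size of a violation [9, 19, 21], or a special structure such as measurement error [17] or low-dimensional confounding of many treatments [22].

The diagram contains information that these approaches leave unused. It is customary to replace the hidden causes by bidirected arcs, and to allow any error covariance matrix with the corresponding zeros. Independent hidden causes produce only a proper subcone of these matrices in general [5, 12], and this fact has been used to test causal structures [16]. We show that it also bounds causal effects, and we characterize when it does so, for almost all parameter values, in two settings.

* Theorem 1 covers every coefficient of every diagram whose hidden causes have at most two children. No other coefficient needs to be identified. As a consequence, there are diagrams of every size from three variables up in which all pairs are confounded, no conditional independence is implied, no effect is identified, and yet every effect is bounded.
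* Theorem 2 covers arbitrary hidden causes, when the coefficients outside the equation of interest are known or identified. It says that repeated use of instrumental sets is complete for bounding, once a confounded variable is allowed to split into several instruments.

We know of no earlier characterization in either setting.

## 2 Linear Models and Bounded Identification

Let $V=\{1,\dots,n\}$ index the observed variables, in an order consistent with the arrows. The equations are

$$X_j=\sum_{i\in pa(j)}c_{ji}X_i+e_j,\qquad j=1,\dots,n,$$

where $pa(j)$ is the set of parents of $j$. With $C=[c_{ji}]$ and $\Psi=Cov(e)$, the observed covariance matrix is

$$\Sigma=(I-C)^{-1}\Psi(I-C)^{-T}.\tag{1}$$

The diagram $G$ also specifies a family $\mathcal F$ of subsets of $V$, which contains all singletons. Each $F\in\mathcal F$ is the set of children of one hidden cause, possibly multivariate. The causes are independent, so

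$$\Psi=\sum_{F\in\mathcal F}\Psi_F,\qquad \Psi_F\succeq0,\quad \Psi_F \text{ zero outside } F\times F.\tag{2}$$

Every such matrix arises from Gaussian causes that act additively. Eq. (2) also holds if each $e_j$ is an arbitrary square-integrable function of its causes [16]. To see this, reveal the causes one at a time. The increments of the conditional mean of $e$ are uncorrelated, and the increment due to $F$ vanishes outside $F$.

Let $\mathcal K$ be the cone of matrices (2). It is closed, because $0\preceq\Psi_F\preceq\Psi$. Let $\mathcal P$ be the space of symmetric matrices whose $(i,j)$ entry is zero unless some $F$ contains $i$ and $j$. A diagonally dominant member of $\mathcal P$ with nonnegative diagonal is a sum of positive semidefinite blocks of size at most two, so it lies in $\mathcal K$. Hence $\Psi+\epsilon I$ is interior to $\mathcal K$, relative to $\mathcal P$, whenever $\Psi\in\mathcal K$ and $\epsilon>0$.

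The parameter space $\Theta$ consists of the pairs $\theta=(C,\Psi)$ with $\Psi\in\mathcal K$ positive definite. It carries Lebesgue measure on the free entries of $C$ and $\Psi$. We write $\Sigma(\theta)$ for (1), $\mathcal M$ for the set of all $\Sigma(\theta)$, and $d(G)$ for the dimension of $\mathcal M$.

**Definition 1** *The* identified set *of the coefficient of $x\to y$ is*

$$\mathcal I(\Sigma)=\{c_{yx}(\theta):\theta\in\Theta,\ \Sigma(\theta)=\Sigma\}.$$

*The coefficient is* bounded almost everywhere *if $\mathcal I(\Sigma(\theta))$ is bounded for all $\theta$ outside a null set. It is* identified almost everywhere *if this set is a single point outside a null set.*

## 3 Graph Background

A set of nodes is a *face* if it is contained in a member of $\mathcal F$. Distinct nodes $i,j$ are *siblings*, or are joined by an *arc* $i\leftrightarrow j$, if $\{i,j\}$ is a face. The diagram is *semi-Markovian* if every face has at most two nodes. Each arc is then a separate hidden cause, and a triangle of arcs is a stronger assumption than one cause with three children.

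We write $fa(j)=\{j\}\cup pa(j)$ and $fa(A)=\bigcup_{j\in A}fa(j)$. The $i$-th unit vector is $\mathbf 1_i$.

**Definition 2** *Let $y\in T\subseteq V$ and $T^\circ=T\setminus\{y\}$. The set $T$ is a* confounded tree *rooted at $y$ if the arcs inside $T$ connect it and every node of $T^\circ$ has a child in $T$. It* covers *$x$ if $x\in fa(T^\circ)$.*

By acyclicity, all nodes of $T^\circ$ are ancestors of $y$. These sets are the node sets of the C-trees of Shpitser and Pearl [20]. They are also the obstructions to global identification found by Drton, Foygel and Sullivant [11].

## 4 Instrumental Variable Methods

Suppose that $Y=cX+e$. If $X$ is uncorrelated with $e$, then $c$ equals $c_{LS}=\sigma_{XY}/\sigma_{XX}$. If a variable $Z$ is correlated with $X$ but not with $e$, then $c$ equals $c_{IV}=\sigma_{ZY}/\sigma_{ZX}$. An instrumental set [6] supplies several equations of this kind, together with a system of paths that indicates that they can be solved.

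Now consider the *triangle*, the semi-Markovian diagram with the single arrow $X\to Y$ and the arcs $Z\leftrightarrow X$, $X\leftrightarrow Y$ and $Z\leftrightarrow Y$. Neither formula is valid. If $\Psi$ were unrestricted, every value of $c$ would fit the data. Under (2), the following holds.

**Proposition 1** *In the triangle, if $\sigma_{ZX}\ne0$, the identified set of $c$ is exactly the interval*

$$\left|c-\frac{c_{LS}+c_{IV}}2\right|\le\frac{\sqrt{\sigma_{ZZ\cdot X}\,\sigma_{YY\cdot X}}}{2|\sigma_{ZX}|},$$

*where $\sigma_{ZZ\cdot X}$ and $\sigma_{YY\cdot X}$ are the residual variances after regression on $X$.*

For instance, with unit variances and $\sigma_{ZX}=0.8$, $\sigma_{XY}=0.6$, $\sigma_{ZY}=0.4$, the interval is $[0.25,\,0.85]$. Thus $Z$ may be confounded with the outcome and still determine the sign of the effect, as long as no cause is common to all three variables. The proof is in the appendix.

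## 5 Criteria for Boundedness

### 5.1 Semi-Markovian Diagrams

We will see that a coefficient of $y$ can diverge, while $\Sigma$ stays fixed, in only one way. The hidden causes inside a confounded tree become very strong and cancel each other. In the limit, the errors of $T^\circ$ are uncorrelated with all other errors, and $y$ inherits the parents and arcs of the whole tree. The next definition describes this limit.

**Definition 3** *Let $T$ be a confounded tree rooted at $y$. Let $\mathcal B_T$ be the linear space of $n\times n$ matrices $B$ such that:*

*(B1) row $j$ is supported on $fa(j)$ for $j\neq y$, and row $y$ is supported on $fa(T)$;*

*(B2) $\sum_{a\in T^\circ}B_{ai}=0$ for every $i\notin pa(y)$.*

*Let $\mathcal P_T$ be the linear space of symmetric matrices $\Psi$ such that:*

*(P1) $\Psi_{aj}=0$ for $a\in T^\circ$ and $j\notin T^\circ$;*

*(P2) for distinct $i,j\ne y$, $\Psi_{ij}=0$ unless $i\leftrightarrow j$; and for $j\notin T$, $\Psi_{yj}=0$ unless $j$ has a sibling in $T$;*

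*(P3) $\sum_{b\in T^\circ}\Psi_{ab}=0$ for every $a\in T^\circ$ that is not a sibling of $y$.*

*The* collapsed model *$\mathcal M_T$ is the set of matrices $B^{-1}\Psi B^{-T}$ with $B\in\mathcal B_T$ invertible and $\Psi\in\mathcal P_T$. Its dimension is $d(T)$.*

The members of $\mathcal B_T$ are triangular. Almost all of them are invertible, since (B2) does not force $B_{aa}=0$ when $a$ has a child in $T$. Note that $d(\{y\})=d(G)$.

**Theorem 1** *Let $G$ be semi-Markovian. The coefficient of $x\to y$ is bounded almost everywhere if and only if $d(T)<d(G)$ for every confounded tree $T$ that is rooted at $y$ and covers $x$. Otherwise, its identified set is unbounded on a nonempty open set of parameters.*

Differentiation shows that $d(T)$ is the rank of the linear map

$$(\dot B,\dot\Psi)\mapsto\dot\Psi-\dot BB^{-1}\Psi-\Psi B^{-T}\dot B^T$$

on $\mathcal B_T\times\mathcal P_T$, at a generic point $(B,\Psi)$. Once denominators are cleared, its minors have degree $O(n^3)$. So each comparison can be made in randomized polynomial time, by evaluation at a random integer point.

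In the triangle, the only tree covering $X$ is $\{X,Y\}$. Its collapsed model is defined by $\sigma_{ZX}=0$, so $d(T)=5<6$. If we add the arrow $Z\to X$, then $\{Z,X,Y\}$ becomes a confounded tree of dimension 6, and the effect is no longer bounded almost everywhere.

Often no rank has to be computed. Call two distinct nodes *coupled* if neither is an ancestor of the other, and they are joined by a path of arcs whose interior nodes are descendants of neither.

**Corollary 1** *Let $G$ be semi-Markovian. If a node of $T^\circ$ is coupled to a node outside $T^\circ$, then $d(T)<d(G)$. In particular, if the coupled pairs form a connected graph on $V$, every coefficient is bounded almost everywhere.*

As an example, take any acyclic system of arrows, add one variable that has no arrows, and join every pair of variables by an arc. At an interior point of $\Theta$, any small change of $C$ can be absorbed by $\Psi$, so no coefficient is identified. The model implies no equality among the covariances. Still, the added variable is coupled to all the others, so every effect is bounded almost everywhere.

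When nothing is assumed about which pairs are confounded, the whole criterion is graphical. Call $T^\circ$ and $V\setminus T^\circ$ the two *sides*.

**Corollary 2** *Let $G$ be semi-Markovian with an arc between every pair of nodes, and let $T\neq\{y\}$ be a confounded tree rooted at $y$. Then $d(T)=d(G)$ if and only if:*

*(i) for all $j\ne y$ and $t<j$, the set $\{t,\dots,j-1\}$ contains at least as many parents of $j$ as nodes on the side opposite to $j$; and*

*(ii) every nonempty $J\subseteq fa(T^\circ)\setminus pa(y)$ meets $fa(a)$ for more than $|J|$ nodes $a\in T^\circ$.*

There may be exponentially many trees. The next result shows that no criterion for all semi-Markovian diagrams runs in polynomial time, unless P = NP.

**Proposition 2** *It is coNP-hard to decide whether a given coefficient of a semi-Markovian diagram is bounded almost everywhere.*

### 5.2 Split Instrumental Sets

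We now allow hidden causes with any number of children. Fix $y$ and let $U=V\setminus\{y\}$. The criterion maintains a set $S\subseteq U$ of nodes whose influence on $y$ has not yet been bounded.

**Definition 4** *The* instruments *for $S$ are new nodes, each with arrows to a* target *$\Gamma\subseteq U$. They are of three types.*

1. *Each $j\in U\setminus S$ gives an instrument with target $\{j\}$.*
2. *For each $j\in U\setminus S$, form a graph on the siblings of $j$ in $S\cup\{y\}$, joining $i$ and $k$ when $\{i,j,k\}$ is a face. Each connected component that does not contain $y$ is the target of an instrument.*
3. *Each $j\in S$ that is not a sibling of $y$ gives an instrument whose target consists of $j$ and its siblings in $S$.*

*Let $f(S)$ be the largest number of node-disjoint directed paths from the instruments to $pa(y)$. A node $i\in S$ is* pinned *if an extra instrument with target $\{i\}$ would not increase this number. A parent $x$ is* essential *if every system of $f(S)$ such paths has a path that ends at $x$.*

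Start with $S=U$. While there is a pinned node, delete it from $S$ and recompute the instruments. Let $S^*$ be the final set. The procedure takes $O(n^2)$ maximum-flow computations.

**Theorem 2** *Let $G$ have arbitrary hidden causes, and let $x\in pa(y)$.*

*(a) If $x$ is not essential for $S^*$, the identified set of $c_{yx}$ is the whole real line on a nonempty open set of parameters. This remains true if the coefficients of all other equations are known.*

*(b) If $x$ is essential for $S^*$, and the coefficients of all other equations are known or identified almost everywhere, then $c_{yx}$ is bounded almost everywhere.*

Here "known" means that those coefficients are held at their true values in Definition 1. The hypothesis on the other equations holds, for example, if $y$ has no children and the rest of the diagram is bow-free [7] or satisfies the half-trek criterion [13].

For $S=U$ there are only instruments of type 3. They are valid in the usual sense, and the test is the flow form of instrumental sets with auxiliary variables [6, 8, 18]. The new ingredient is type 2.

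As an example, let the only arrows be $X_1\to Y,\dots,X_m\to Y$, with $m\geq 2$. Let the shared hidden causes be $\{X_1,\dots,X_m,Y\}$, $\{Z,Y\}$, and $\{Z,X_i\}$ for each $i$. The node $Z$ is pinned at once, because it has no directed path to $Y$. It then splits into $m$ instruments, so one invalid instrument bounds all $m$ effects. If the causes $\{Z,X_i\}$ are merged into one, then $Z$ gives a single instrument of type 2, and no parent is essential.

Sections 6–8 prove the two theorems. The remaining proofs are in the appendix.

## 6 Preliminary Results

### 6.1 Boundedness Almost Everywhere

We use the following standard facts [4].

* Sets defined by first-order formulas over the reals are semialgebraic. Such a set is null or has an interior point.
* For a nonempty semialgebraic set $E$, the set $\overline E\setminus E$ has smaller dimension than $E$.
* A semialgebraic function is continuous on each piece of some finite semialgebraic partition.
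* A rational map sends each nonempty open semialgebraic subset of its domain onto a set whose dimension is the generic rank of its Jacobian.

Fix the edge $x\to y$. Let $\mathcal L$ be the set of positive definite limits of sequences $\Sigma(\theta_k)$ with $|c_{yx}(\theta_k)|\to\infty$. It is a semialgebraic subset of $\overline{\mathcal M}$.

**Lemma 1** *The coefficient $c_{yx}$ is bounded almost everywhere if and only if $\dim\mathcal L<d(G)$.*

**Proof:** Every open ball in $\Theta$ has an image of dimension $d(G)$. So a semialgebraic set of smaller dimension has a null preimage. Every $\Sigma$ with an unbounded identified set belongs to $\mathcal L$, and this proves sufficiency.

Conversely, let $c_{yx}$ be bounded almost everywhere, and put $s(\Sigma)=\sup\{|c|:c\in\mathcal I(\Sigma)\}$. Partition $\mathcal M$ into finitely many semialgebraic pieces, on each of which $s$ is either infinite, or finite and continuous. Remove from each piece the closures of the others, and let $\mathcal M_0$ be the union of the remainders. Each remainder is relatively open in $\mathcal M$, and $\overline{\mathcal M}\setminus\mathcal M_0$ has dimension less than $d(G)$.

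Since $\Theta$ has dense interior, a nonempty relatively open subset of $\mathcal M$ has a preimage of positive measure. Hence $s$ is finite on $\mathcal M_0$, and is bounded near each of its points. So $\mathcal L$ does not meet $\mathcal M_0$. $\square$

### 6.2 Diagonal Dominance

In a semi-Markovian diagram, a *link* is one of the vectors $\mathbf 1_i$, or $\mathbf 1_i\pm\mathbf 1_j$ with $i\leftrightarrow j$, taken up to sign. We list the links as $v_h$. Let $\hat\Psi$ have the same diagonal as $\Psi$ and off-diagonal entries $-|\Psi_{ij}|$. The next lemma is the characterization of factor width two by Boman et al. [5].

**Lemma 2** *Let $G$ be semi-Markovian and $\Psi\in\mathcal P$. Then $\Psi\in\mathcal K$ if and only if $\hat\Psi\succeq0$. If $\hat\Psi\succ0$, there is a positive diagonal matrix $D$ such that $D\Psi D=\sum_hw_hv_hv_h^T$ with all $w_h\ge0$.*

**Proof:** Each off-diagonal entry in (2) comes from one $2\times2$ block. Changing its sign keeps that block positive semidefinite. So $\Psi\in\mathcal K$ implies $\hat\Psi\succeq0$.

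A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. If $\hat\Psi\succ0$, let $D$ carry the row sums of $\hat\Psi^{-1}$. Then $D\Psi D$ is strictly diagonally dominant, which gives the expansion in links and shows that $\Psi\in\mathcal K$. The case $\hat\Psi\succeq0$ follows because $\mathcal K$ is closed. $\square$

### 6.3 Perturbation Lemma

We write a model as $BX=N\xi$, where $\xi$ has identity covariance matrix. If $B$ is invertible, we say that the pair $(B,N)$ *represents* $B^{-1}NN^TB^{-T}$. Invertible row operations, applied to both matrices, do not change the represented matrix.

**Lemma 3** *Let $(B_k,N_k)$ and $(B'_k,N'_k)$ be sequences of pairs, and let $J\subseteq V$. Assume that:*

*(i) $B_k-B'_k$ and $N_k-N'_k$ are bounded, and vanish outside the rows in $J$;*

*(ii) $\Psi'_k=N'_kN_k'^T$ is positive definite and block diagonal with respect to $J$ and $V\setminus J$;*

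*(iii) the least eigenvalue of its $J$-block tends to infinity.*

*If one sequence represents matrices that converge to a positive definite $\Sigma$, then so does the other, for large $k$.*

**Proof:** We drop the index $k$ and put $R=\Psi'^{-1/2}$. This matrix is block diagonal and its $J$-block tends to zero. Therefore $RB-RB'\to0$ and $RN-RN'\to0$. The rows of $RN'$ are orthonormal, so both $(RN)(RN)^T$ and $(RN')(RN')^T$ tend to $I$.

Suppose that $(B,N)$ represents $\Sigma_k\to\Sigma$. The other case is symmetric. Then $(RB)\Sigma_k(RB)^T\to I$, so $RB$ and its inverse are bounded. Thus $RB'$ is eventually invertible, and the two inverses differ by $o(1)$. The represented matrices are $(RB)^{-1}(I+o(1))(RB)^{-T}$ and $(RB')^{-1}(I+o(1))(RB')^{-T}$, which have the same limit. $\square$

### 6.4 Path Lemma

For $i\in U$ and $p\in pa(y)$, let $H_{ip}$ be the sum, over directed paths from $i$ to $p$, of the products of their coefficients. Thus $X_p=\sum_{i\in U}H_{ip}e_i$.

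Let $A_S$ have one row for each instrument and one column for each node of $U$. A row of type 1 is $\mathbf 1_j^T$. A row of type 2 or 3, coming from $j$ and having target $\Gamma$, has entries $\Psi_{ji}$ for $i\in\Gamma$ and zeros elsewhere. Put $Q_S=A_SH$.

**Lemma 4** *For $J\subseteq pa(y)$, the generic rank of the columns $J$ of $Q_S$ is the largest number of node-disjoint directed paths from the instruments to $J$. The same holds after adding an instrument with target $\{i\}$ and row $\mathbf 1_i^T$.*

**Proof:** By the Cauchy–Binet formula, the minor with rows $R$ and columns $P$ is

$$\sum_K\det (A_S)_{R,K}\,\det H_{K,P}.$$

By the Lindström–Gessel–Viennot lemma [14], $\det H_{K,P}$ is a signed sum of the monomials of the node-disjoint path systems from $K$ to $P$. Given $P$, a monomial determines its path system, and hence $K$. So the minor is a nonzero polynomial exactly when some $K$ has such a path system and $\det(A_S)_{R,K}\not\equiv0$.

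It remains to show that $\det(A_S)_{R,K}\not\equiv0$ whenever its nonzero positions contain a perfect matching. A variable occurs twice in $A_S$ only as $\Psi_{jk}=\Psi_{kj}$ in two rows of type 3. Suppose that two matchings give the same monomial. Then the positions used only by the second are the transposes of those used only by the first. These two sets of positions occupy the same rows and the same columns, so they describe a permutation and its inverse. The two terms therefore have the same sign, and nothing cancels. $\square$

## 7 Proof of Theorem 1

We show that $\mathcal L$ lies in the union of the sets $\overline{\mathcal M_T}$, over the confounded trees rooted at $y$ that cover $x$. We then show that $\dim\mathcal L\ge d(T)$ for each of these trees.

### 7.1 Notation

Take a sequence with $\Sigma(\theta_k)\to\Sigma\succ0$ and $|c_{yx}(\theta_k)|\to\infty$. We suppress the index $k$.

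Adding a sufficiently small multiple of $I$ to each $\Psi$ preserves the limit and makes $\hat\Psi\succ0$. Take $D$ from Lemma 2, scaled so that $D_{yy}=1$. Then $\Sigma(\theta)$ is represented by $B=D(I-C)$ together with the matrix $N$ whose columns are $\sqrt{w_h}\,v_h$. In particular, $B_{yy}=1$ and $B_{yx}=-c_{yx}$.

Pass to a subsequence along which each $w_h$ either stays bounded or tends to infinity. Call the link *light* in the first case and *heavy* in the second. Let $T$ consist of $y$ and all nodes joined to $y$ by a path of heavy two-node links. The arcs inside $T$ connect it.

### 7.2 Heavy Links

**Lemma 5** *All nodes of $T^\circ$ are ancestors of $y$. After passing to a subsequence and changing the signs of some rows in $T^\circ$, every heavy link that meets $T$ has the form $\mathbf 1_a-\mathbf 1_b$ with $a,b\in T$.*

**Proof:** Let $\alpha$ be row $y$ of $B^{-1}$. It is supported on $y$ and its ancestors, and $\alpha_y=1$. The variance of $X_y$ is

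$$\sum_hw_h(\alpha\cdot v_h)^2,$$

and it is bounded. Hence $\alpha\cdot v_h\to0$ for each heavy link. Following heavy paths from $y$, we get $|\alpha_a|\to1$ for all $a\in T$. This proves the first claim.

Along a subsequence, the signs of these $\alpha_a$ are constant. Changing the sign of a row of $B$ and $N$ only relabels links on the same nodes, so we may assume that $\alpha_a\to1$ on $T$. A heavy link that meets $T$ lies inside $T$. It cannot be $\mathbf 1_a$ or $\mathbf 1_a+\mathbf 1_b$, because $\alpha\cdot v_h\to0$. $\square$

### 7.3 Collapsing the Tree

**Lemma 6** *$T$ is a confounded tree that covers $x$, and $\Sigma\in\overline{\mathcal M_T}$.*

**Proof:** In both $B$ and $N$, replace row $y$ by the sum of the rows in $T$. Call the result $(B^*,N^*)$, and let $g$ be row $y$ of $B^*$.

By Lemma 5, row $y$ of $N^*$ vanishes in all heavy columns, so it is bounded. Its squared norm is $g\,\Sigma(\theta)g^T$. Since $\Sigma\succ0$, the vector $g$ is bounded too. Now

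$$g_x=-c_{yx}+\sum_{a\in T^\circ}B_{ax},$$

and $c_{yx}$ diverges. Therefore $x\in fa(T^\circ)$.

We make two bounded changes in the rows $T^\circ$.

1. For each $i\in fa(T^\circ)\setminus pa(y)$, choose $a(i)\in T^\circ$ with $i\in fa(a(i))$. Subtract $g_i$ from the entry $(a(i),i)$ of $B^*$. Call the result $B'$.
2. In the rows $T^\circ$ of $N^*$, set the entries of all light columns to zero. Call the result $N'$.

The matrix $B'$ satisfies (B1). An index $i$ in step 1 is a proper ancestor of $y$ and is not a parent of $y$. So $B_{yi}=0$ and $g_i=\sum_{a\in T^\circ}B_{ai}$, which gives (B2) for this column. For $i\notin fa(T^\circ)$, condition (B2) is trivial.

Let $\Psi'=N'N'^T$. The rows $T^\circ$ of $N'$ are supported on the heavy links inside $T$, and all other rows vanish in those columns. This gives (P1). Condition (P2) holds because every two-node link lies on an arc. The $T^\circ$-block of $\Psi'$ has the quadratic form

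$$z\mapsto\sum_{\text{heavy }h=\{a,b\}\subseteq T}w_h(z_a-z_b)^2,\qquad\text{with } z_y=0.\tag{3}$$

Row $a$ of this block sums to zero unless a heavy link joins $a$ to $y$, which gives (P3).

The heavy links connect $T$, so the least eigenvalue of (3) tends to infinity. The other block of $\Psi'$ is a principal submatrix of $N^*N^{*T}$, so it is positive definite. By Lemma 3, $B'$ is eventually invertible and $B'^{-1}\Psi'B'^{-T}\to\Sigma$.

Finally, suppose that some $a\in T^\circ$ has no child in $T$. Then $a\notin pa(y)$, and (B2) for column $a$ reads $B'_{aa}=0$. This is impossible, since $B'$ is triangular and invertible. So $T$ is a confounded tree. $\square$

### 7.4 Expanding the Tree

**Lemma 7** *Let $T$ be a confounded tree rooted at $y$ that covers $x$. Then $\mathcal L$ contains the image of a nonempty open subset of $\mathcal B_T\times\mathcal P_T$.*

**Proof:** Consider the pairs $(B',\Psi')\in\mathcal B_T\times\mathcal P_T$ such that:

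* $B'$ is invertible, and $\gamma=\sum_{a\in T^\circ}B'_{ax}$ is not zero;
* the $T^\circ$-block of $\Psi'$ has the form (3), with a positive weight on every arc inside $T$;
* the other block is strictly diagonally dominant, with positive diagonal.

The first condition is open and dense, because $x\in fa(T^\circ)$ and (B2) does not restrict column $x$. By (P2) and (P3), the weights in the second condition are linear coordinates for the $T^\circ$-block. So these pairs form a nonempty open set. Each has $\Psi'\succ0$, since the arcs connect $T$.

Fix such a pair, and write $\Psi'=N'N'^T$ with the following columns. The *inner* columns are multiples of $\mathbf 1_a-\mathbf 1_b$ for arcs inside $T^\circ$, and multiples of $\mathbf 1_a$ for siblings $a\in T^\circ$ of $y$. The *outer* columns come from diagonal dominance. Each is supported on one node outside $T^\circ$, or on a pair of such nodes allowed by (P2).

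Multiply the rows $T^\circ$ of $B'$ and $N'$ by $t>0$. The represented matrix $\Sigma$ is unchanged. Then make two changes that do not depend on $t$.

1. For each $i\in fa(T^\circ)\setminus pa(y)$, add $B'_{yi}$ to the entry $(a(i),i)$, with $a(i)$ chosen as before.
2. For each outer column supported on $\{y,j\}$, where $j$ is not a sibling of $y$, choose a sibling $a\in T^\circ$ of $j$. Copy the entry in row $y$ of that column to row $a$.

By Lemma 3, the modified pair represents matrices that tend to $\Sigma$ as $t\to\infty$.

Now subtract the sum of the rows $T^\circ$ from row $y$, and call the result $(B_t,N_t)$. By (B2) and step 1, row $y$ of $B_t$ is supported on $fa(y)$. Every other row $j$ is supported on $fa(j)$.

Every column of $N_t$ is supported on a face. Indeed, an inner column along $\mathbf 1_a-\mathbf 1_b$ is unchanged by the subtraction, and one along $\mathbf 1_a$ becomes a multiple of $\mathbf 1_a-\mathbf 1_y$. A column treated in step 2 is now supported on $\{a,j\}$. The remaining outer columns are unchanged.

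For large $t$, dividing each row by the diagonal entry of $B_t$ therefore gives a parameter $\theta_t\in\Theta$. It satisfies $\Sigma(\theta_t)\to\Sigma$ and

$$c_{yx}(\theta_t)=\frac{t\gamma-B'_{yx}}{B'_{yy}},$$

which diverges. Hence $\Sigma\in\mathcal L$. $\square$

### 7.5 Boundedness of $c_{yx}$

By Lemmas 6 and 7, $\mathcal L$ is empty if no tree covers $x$. Otherwise its dimension is the largest $d(T)$ over the trees that cover $x$. Lemma 1 now gives the criterion. If the criterion fails, the parameters with an unbounded identified set form a semialgebraic set that is not null, so it contains an open set. $\square$

## 8 Proof of Theorem 2

### 8.1 Notation

Call $\theta$ *regular* if the finitely many ranks in Lemma 4, over all $S$, $J$ and $i$, take their generic values. Almost every $\theta$ is regular. For $\delta\in\mathbb R^{pa(y)}$ we write $\beta=H\delta$, so that

$$\sum_{p\in pa(y)}\delta_pX_p=\sum_{i\in U}\beta_ie_i.$$

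Vectors indexed by $U$ are extended by a zero at $y$ when needed. At a regular point, Lemma 4 has two consequences:

* a node $i\in S$ is pinned if and only if $\delta\mapsto\beta_i$ lies in the row space of $Q_S$;
* a parent $x$ is essential if and only if $\delta\mapsto\delta_x$ lies in the row space of $Q_S$.

### 8.2 Basic Inequalities

If $0\preceq\Phi\preceq\Psi'$, the Cauchy–Schwarz inequality gives, for every vector $z$,

$$|(\Phi z)_j|\le\sqrt{\Psi'_{jj}\;z^T\Psi'z}.\tag{4}$$

Fix a regular $\theta$. Let $\theta'$ range over the parameters that give the same $\Sigma$ and have the same coefficients outside equation $y$. Put $\delta_p=c_{yp}-c'_{yp}$. The errors on $U$ are the same in both models, and $e'_y=e_y+\beta\cdot e$. Hence $\Psi'$ agrees with $\Psi$ on $U\times U$, and $z=\mathbf 1_y-\beta$ satisfies $z^T\Psi'z=\Psi_{yy}$.

**Lemma 8** *For every instrument of type 2 or 3, coming from $j$ and having target $\Gamma$,*

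$$\Big|\sum_{i\in\Gamma}\Psi_{ji}\beta_i\Big|\le\sqrt{\Psi_{jj}}\Big(\sqrt{\Psi_{yy}}+\sum_{i\in U\setminus S}\sqrt{\Psi_{ii}}\,|\beta_i|\Big).\tag{5}$$

**Proof:** For type 3, $e_j$ is uncorrelated with both $e_y$ and $e'_y$. So $\sum_{i\in U}\Psi_{ji}\beta_i=0$, and (5) follows.

For type 2, decompose $\Psi'$ as in (2). Let $\Phi$ be the sum of the terms whose set $F$ contains $j$ and meets $\Gamma$. Since $\Gamma$ is a component that does not contain $y$, each such $F$ avoids $y$ and satisfies $F\cap S\subseteq\Gamma$. Moreover $\Phi_{ji}=\Psi_{ji}$ for $i\in\Gamma$, because every term that contributes to this entry has been included. Therefore

$$-(\Phi z)_j=\sum_{i\in\Gamma}\Psi_{ji}\beta_i+\sum_{i\in U\setminus S}\Phi_{ji}\beta_i.$$

Apply (4) to $z$, and also to each $\mathbf 1_i$ in order to bound $\Phi_{ji}$. $\square$

**Proof of part (b):** We claim that, throughout the procedure, $\beta_i$ is bounded uniformly in $\theta'$ for all $i\in U\setminus S$. This is vacuous for $S=U$. If it holds for $S$, then $Q_S\delta$ is bounded: the rows of type 1 by hypothesis, and the others by Lemma 8. So $\beta_i$ is bounded for a pinned node $i$, and the claim survives its deletion.

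At the end, $Q_{S^*}\delta$ is bounded. If $x$ is essential, $\delta_x$ is bounded as well. When the other coefficients are known or identified, the parameters $\theta'$ considered here give the whole identified set, for almost every $\theta$. $\square$

### 8.3 Admissible Vectors

From now on $S=S^*$. Let $\beta\in\mathbb R^U$ have support exactly $S$. Let $\mathcal W(\beta)$ be the space of symmetric $U\times U$ matrices $\Psi$ that have the zeros prescribed by $\mathcal P$ and satisfy

$$\sum_{i\in\Gamma}\Psi_{ji}\beta_i=0\tag{6}$$

for all instruments of types 2 and 3. Each equation contains an entry that occurs in no other: any of its entries for type 2, and $\Psi_{jj}$ for type 3. So the dimension of $\mathcal W(\beta)$ does not depend on $\beta$.

Call a vector $v$ *admissible* if $\mathrm{supp}(v)\cup\{y\}$ is a face, or if $\mathrm{supp}(v)$ is a face and $v\cdot\beta=0$. The following vectors in $\mathbb R^U$ are admissible and depend continuously on $\beta$:

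(V1) $\mathbf 1_i$, if $i\notin S$ or $i$ is a sibling of $y$;

(V2) $\mathbf 1_i+\mathbf 1_j$ for siblings $i,j$, if both lie outside $S$ or $\{i,j,y\}$ is a face;

(V3) $\mathbf 1_i/\beta_i-\mathbf 1_k/\beta_k$ for siblings $i,k\in S$;

(V4) $\mathbf 1_j+\mathbf 1_i/\beta_i-\mathbf 1_k/\beta_k$ for faces $\{i,j,k\}$ with $j\notin S$ and distinct $i,k\in S$.

**Lemma 9** *The matrices $vv^T$, for $v$ in this list, span $\mathcal W(\beta)$.*

**Proof:** For $vv^T$, the left side of (6) is $v_j\sum_{i\in\Gamma}v_i\beta_i$. Suppose that the support of $v$ contains $j$ and meets $\Gamma$. By Definition 4, its part in $S$ lies in $\Gamma$, and its union with $y$ is not a face. So the sum equals $v\cdot\beta=0$. Thus $vv^T\in\mathcal W(\beta)$.

Conversely, rescale the coordinates so that $\beta=1$ on $S$, and take $\Psi\in\mathcal W(\beta)$. We reduce $\Psi$ to zero by subtracting multiples of the listed matrices.

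First fix $j\notin S$ and consider the entries $\Psi_{ji}$ with $i\in S$. Using (V4), we can move any amount between two such entries that are adjacent in the graph of Definition 4. Using (V2), we can change at will an entry adjacent to $y$. On a component without $y$, the entries sum to zero by (6). So all entries between $S$ and $U\setminus S$ can be cleared.

Next clear the remaining off-diagonal entries, using (V2) outside $S$ and (V3) inside $S$. Then clear the diagonal entries available in (V1). What is left is a diagonal member of $\mathcal W(\beta)$, supported on the nodes of $S$ that are not siblings of $y$. It is zero by the equations of type 3. $\square$

### 8.4 A Line in the Identified Set

**Proof of part (a):** Take a regular point, with coefficients $C_0$ and error covariance matrix $\Psi_0$ on $U$. No node of $S$ is pinned and $x$ is not essential. So none of the forms $\beta_i$ ($i\in S$) or $\delta_x$ vanishes identically on the kernel of $Q_S$. Choose $\delta^0$ in the kernel at which all of them are nonzero. By the rows of type 1, $\beta^0=H\delta^0$ has support exactly $S$. By the other rows, $\Psi_0\in\mathcal W(\beta^0)$.

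Let $v_r(\beta)$ be the vectors (V1)–(V4). By Lemma 9, the matrices

$$\Psi_1=\sum_rw_r\,v_r(\beta^0)v_r(\beta^0)^T,\qquad\text{all }w_r>0,$$

fill an open subset of $\mathcal W(\beta^0)$. They are positive definite, because $\Psi_0\succ0$ forces the $v_r$ to span $\mathbb R^U$. The matrix $Q_S$ has its generic rank at $(C_0,\Psi_0)$, so we can choose $\Psi_1$ such that it has this rank at $(C_0,\Psi_1)$ too. There, $\delta^0$ is still in the kernel.

Let $(C,\Psi_U)$ be any parameters close to $(C_0,\Psi_1)$, and let $\delta$ be the orthogonal projection of $\delta^0$ on the kernel of $Q_S$. The rank is locally constant, so $\delta$ is close to $\delta^0$. Hence $\delta_x\ne0$, the support of $\beta$ is $S$, and $\Psi_U\in\mathcal W(\beta)$.

The difference $\Psi_U-\sum_rw_rv_r(\beta)v_r(\beta)^T$ is then a small member of $\mathcal W(\beta)$. A basis of $\mathcal W(\beta^0)$ chosen among the $v_rv_r^T$ remains a basis of $\mathcal W(\beta)$, since the dimension is constant. The difference has small coordinates in this basis. So $\Psi_U$ is a combination of the $v_r(\beta)v_r(\beta)^T$ with weights at least $w_r/2$.

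Finally, let $\Psi_{yy}$ be near 1, and let $\Psi_{yj}$ be near 0 for the siblings $j$ of $y$. These covariances can be produced by the admissible vectors $\mathbf 1_y$ and $\mathbf 1_j\pm\mathbf 1_y$, at the cost of a small part of the weight of $\mathbf 1_j$. We have obtained an open set of parameters on which $\Psi=\sum vv^T$ with every $v$ admissible.

For any real $t$, replace the coefficients $c_{yp}$ by $c_{yp}-t\delta_p$ and the error $e_y$ by $e_y+t\,\beta\cdot e$. The observed variables are unchanged. Each $v$ becomes $v+t(v\cdot\beta)\mathbf 1_y$, whose support is a face by admissibility. So the new parameter lies in $\Theta$. Since $\delta_x\ne0$, the coefficient $c_{yx}$ takes every real value. $\square$

## 9 Conclusion

Independence of hidden causes can bound a linear effect when there is no valid instrument and no conditional independence to exploit. We characterized the effects that are bounded almost everywhere in all semi-Markovian diagrams, and in arbitrary diagrams whose other equations are known or identified.

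Three questions remain open. When hidden causes have three or more children and several equations are unidentified, we have only the necessary condition of Theorem 2(a). When a criterion fails, the effect is unbounded on an open set of parameters, but it may still be bounded for the data at hand. Finally, we computed the exact endpoints of the identified set only for the triangle.

## Appendix

**Proof of Proposition 1:** A value $c$ is in the identified set exactly when $\Psi=Cov(Z,X,Y-cX)$ lies in $\mathcal K$. By Lemma 2, this means $\hat\Psi\succeq0$. The principal minors of $\hat\Psi$ of orders one and two equal those of $\Psi$, and are positive. Also,

$$\det\hat\Psi=\det\Sigma-4\max\{0,\ \Psi_{ZX}\Psi_{XY}\Psi_{ZY}\}.$$

Here $\Psi_{ZX}=\sigma_{ZX}$, $\Psi_{XY}=\sigma_{XX}(c_{LS}-c)$ and $\Psi_{ZY}=\sigma_{ZX}(c_{IV}-c)$. The condition is therefore

$$(c-c_{LS})(c-c_{IV})\le\frac{\det\Sigma}{4\sigma_{ZX}^2\sigma_{XX}}.$$

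Substitute $\det\Sigma=\sigma_{XX}\big[\sigma_{ZZ\cdot X}\sigma_{YY\cdot X}-\sigma_{ZX}^2(c_{IV}-c_{LS})^2\big]$ and complete the square. $\square$

**Proof of Corollary 1:** Let $a\in T^\circ$ be coupled to $j\notin T^\circ$. Remove the proper descendants of $a$ and $j$ from $V$, and call the remaining set $W$. It is closed under taking parents and does not contain $y$. It contains $a$ and $j$, and neither has a child in $W$. Writing $B=I-C$ for the original model, we have in both $\mathcal M$ and $\mathcal M_T$

$$\big[(\Sigma_{WW})^{-1}\big]_{aj}=B_{aa}B_{jj}\big[(\Psi_{WW})^{-1}\big]_{aj}$$

whenever the inverses exist. By (P1), the corresponding cofactor of $\Sigma_{WW}$ vanishes on $\mathcal M_T$.

It does not vanish identically on $\mathcal M$. Indeed, let $\Psi$ have unit diagonal and a small entry $-\epsilon$ on each arc. The path of arcs from $a$ to $j$ lies in $W$, so the geometric series for $(\Psi_{WW})^{-1}$ has a positive $(a,j)$ entry.

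The Zariski closure of $\mathcal M$ is irreducible. It contains $\mathcal M_T$ by Lemma 7, applied to a parent of $y$ in $T^\circ$. Hence $d(T)<d(G)$. For the last statement, note that $T^\circ$ is a nonempty proper subset of $V$ whenever $T$ covers a node. $\square$

**Proof of Corollary 2:** Here $d(G)=n(n+1)/2$, and $\mathcal P_T$ consists of all block diagonal symmetric matrices. Say that a matrix $B$ with unit diagonal and property (B1) *separates* $\Sigma\succ0$ if the errors $BX$ on the two sides are uncorrelated. Call $B$ *good* if some combination of the errors $(BX)_a$, $a\in T^\circ$, with all coefficients nonzero, involves only parents of $y$. By rescaling rows, $\Sigma\in\mathcal M_T$ exactly when a good matrix separates it.

Write $X=Lr$, where $r_j$ is the residual of $X_j$ on its predecessors. The entries of $L$ below the diagonal vary freely with $\Sigma$. By induction on $j$, the matrix $B$ separates $\Sigma$ if and only if each $(BX)_j$ is a combination of residuals on the side of $j$. So the separating matrices form an affine space, and their errors on $T^\circ$ all span the same space.

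For $j\ne y$ the conditions are $L_{jw}=\sum_{p\in pa(j)}c_{jp}L_{pw}$, for all $w<j$ on the opposite side. They are solvable on an open set of $\Sigma$ exactly when these $w$ can be matched to distinct parents $p\ge w$, and then they are solvable almost everywhere. By Hall's theorem, this is (i). Row $y$ can then always be chosen, because (B1) allows us to subtract from $X_y$ its projection on the errors of $T^\circ$. Thus (i) is necessary, and it implies that almost every $\Sigma$ is separated.

The matrix $B$ is good when its submatrix with rows $T^\circ$ and columns $fa(T^\circ)\setminus pa(y)$ has a left null vector with no zero entry. Under (ii), this submatrix generically keeps full column rank after deletion of any one row. So almost every $B$ is good, and (i) and (ii) together give $d(T)=d(G)$.

If (ii) fails, a minimal violating set of columns meets exactly as many rows and can be matched to them. The resulting square block is generically nonsingular, so the good matrices lie in a proper algebraic set. Suppose nevertheless that $\mathcal M_T$ contains a nonempty open set of positive definite matrices. The matrices $B$ that separate some $\Sigma$ in this set form a nonempty open set.

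Join such a $B$ by a line to a good matrix $B_1$ that separates the same $\Sigma$. Along this line, the combination witnessing that $B_1$ is good stays in the span of the errors of $T^\circ$. Its coordinates are rational functions on the line and are nonzero at $B_1$. So $B$ is a limit of good matrices. Thus the good matrices are dense in an open set, a contradiction. $\square$

**Proof of Proposition 2:** Given a formula in conjunctive normal form, create the nodes $Y$ and $A_0$, a node $R_q$ for each clause $q$, and a node $A_a$ for each occurrence $a$ of a literal. For each pair $\{a,b\}$ of complementary occurrences, create nodes $P_{ab}$ and $Z_{ab}$. The arrows are

$$R_q\to A_0,\quad R_q\to A_a\ (a\in q),\quad A_0\to Y,\quad A_a\to Y,\quad A_a\to P_{ab}\leftarrow A_b,\quad P_{ab}\to Z_{ab}.$$

Arcs join $Y$ to $A_0$ and to every $A_a$. Arcs also join $Z_{ab}$ to $A_a$, $A_b$, $P_{ab}$, $Y$, every $R_q$, and every other $Z$-node. We claim that the coefficient of $A_0\to Y$ is bounded almost everywhere exactly when the formula is unsatisfiable.

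The coefficients $\alpha_q$ of $R_q\to A_0$ and $\alpha_a$ of $R_q\to A_a$ are regression coefficients. So they, and the errors $e_0$ and $e_a$ of the $A$-nodes, are the same for all parameters with a given $\Sigma$.

*Suppose that the formula is unsatisfiable.* For almost every $\theta$, all $\alpha_q$ are nonzero, and each $2\times2$ matrix of covariances between $(Z_{ab},P_{ab})$ and $(e_a,e_b)$ is nonsingular. Fix such a $\theta$. Let $\theta'$ give the same $\Sigma$, and let $\delta$ be the difference between the coefficients of $Y$ in $\theta$ and in $\theta'$. Each $R_q$ is uncorrelated with $e_Y$ and $e'_Y$, so

$$\alpha_q\delta_0+\sum_{a\in q}\alpha_a\delta_a=0.\tag{7}$$

It follows that $e_Y=e'_Y-\delta_0e_0-\sum_a\delta_ae_a$. Write $Z=Z_{ab}$. Apply (4) with $z$ the coefficient vector of this expression, and with $\Phi$ the term of the cause $\{Z,A_a\}$. We get

$$|\delta_a|\,|Cov(e'_Z,e_a)|\le\sqrt{\Psi_{YY}\,Var(e'_Z)},$$

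and likewise for $b$. Now $e'_Z$ is a combination of $Z_{ab}$ and $P_{ab}$. By nonsingularity, its correlation with at least one of $e_a,e_b$ is bounded away from zero, uniformly in $\theta'$. So there is a constant $M$ with $\min(|\delta_a|,|\delta_b|)\le M$ for all complementary pairs.

If $|\delta_0|$ could be arbitrarily large, then (7) would give an occurrence with $|\delta_a|>M$ in every clause. No two of these are complementary, so they would yield a satisfying assignment. Hence $\delta_0$ is bounded.

*Suppose that the formula is satisfiable.* Fix a satisfying assignment and select one true occurrence $a(q)$ in each clause. Take any $\theta$ with all coefficients near 1 and $\Psi$ near $I$.

A complementary pair contains at most one selected occurrence $a$. If it contains one, change the coefficient of $P_{ab}\to Z_{ab}$ slightly, keeping $\Sigma$ fixed, so that the error of $Z_{ab}$ becomes uncorrelated with $e_a$. This alters only variances and covariances on arcs, and the new $\Psi$ is still diagonally dominant. In its expansion in links, every link of positive weight that meets $A_0$ or a selected node is supported on that node and possibly $Y$.

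Put $\delta_0=1$ and $\delta_{a(q)}=-\alpha_q/\alpha_{a(q)}$, and let the other $\delta_a$ be zero. Then (7) holds, so $\sum\delta_aA_a=\sum\delta_ae_a$, where the sums include $a=0$. Adding any multiple of this variable to $e_Y$ keeps every term of the expansion supported on a face. The identified set is therefore the real line on an open set of parameters. $\square$
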